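\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\To}{\longrightarrow}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\core}{core}

\begin{document}

\title[Strong solutions of vector equilibrium problems]{Strong Solutions of Vector Equilibrium Problems without Strictly Positive Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We strengthen L\'aszl\'o's existence theorem for weak vector equilibrium problems. Our main result contains that theorem and also yields strong (Pareto) solutions, for closed convex pointed cones that may have no strictly positive functional. We assume neither monotonicity nor closedness of the associated KKM sets. On a finite dimensional feasible set, the usual upper semicontinuity, convexity, diagonal and coercivity conditions suffice, and the image space may be any Hausdorff topological vector space. On an arbitrary compact convex set the same holds if the bifunction is cone lower semicontinuous in its second variable, and if the image space is normed or the cone has interior points. A counterexample shows that neither of these two assumptions can be omitted. We apply the results in reflexive Banach spaces and to perturbed problems.
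\end{abstract}

\maketitle

\section{Introduction}

Many existence questions in optimization and game theory reduce to the scalar equilibrium problem \cite{BO}: given $\varphi:K\times K\To\R$, find $x_0\in K$ with $\varphi(x_0,y)\ge0$ for all $y\in K$. By Ky Fan's inequality \cite{Fan72}, such a point exists if $K$ is compact and convex and $\varphi$ is upper semicontinuous in $x$, convex in $y$ and nonnegative on the diagonal. The vector version, which goes back to Giannessi \cite{Gi}, has a weak and a strong form.

Let $X$ and $Z$ be Hausdorff topological vector spaces, $K\subseteq X$ a nonempty convex set, $C\subseteq Z$ a convex pointed cone and $F:K\times K\times K\To Z$ a trifunction. The weak problem asks for $x_0\in K$ with
\begin{equation}\label{weak}
F(x_0,y,x_0)\notin-\inte C,\quad\forall y\in K,
\end{equation}
and the strong problem for $x_0\in K$ with
\begin{equation}\label{strong}
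F(x_0,y,x_0)\notin-C\setminus\{0\},\quad\forall y\in K.
\end{equation}
Solutions of \eqref{strong} are also called efficient or Pareto solutions. The dual problems are obtained by writing $F(x_0,y,y)$ instead of $F(x_0,y,x_0)$. The choice $F(x,y,z)=\langle Tz,y-x\rangle$, with $T:K\To L(X,Z)$, gives the vector variational inequalities of Stampacchia and Minty.

L\'aszl\'o \cite[Theorem 3.7]{L} proved that \eqref{weak} is solvable when $\inte C\ne\emptyset$, $K$ is closed and the following conditions hold. The sets $\{x\in K:F(x,y,x)\notin-\inte C\}$ are closed, as happens if $F(x,y,x)$ is $C$-upper semicontinuous in $x$; the map $F(x,\cdot,x)$ is $C$-convex; $F(x,x,x)\notin-\inte C$; and, for some $y_0\in K$, $F(x,y_0,x)\in-\inte C$ outside a compact set. Perturbed weak problems are studied further in \cite{L2}.

The proof uses the KKM lemma and does not extend to \eqref{strong}, because the sets $\{x\in K:F(x,y,x)\notin-C\setminus\{0\}\}$ need not be closed, even for polynomial $F$. The existence of strong solutions of vector variational inequalities was posed as a problem by Chen and Hou \cite{CH}. The answers known to us follow two routes. The first restores the KKM argument by assuming the missing closedness, a strengthened semicontinuity that implies it, or a generalized monotonicity; see Fang and Huang \cite{FH} and \cite{CLY,FAOA,L1}. The second composes $F$ with a continuous linear functional that is positive on $C\setminus\{0\}$; see Gong \cite{Go}, and also \cite{BCK,KWY}. By the Krein--Rutman theorem, every closed convex pointed cone in a separable normed space has such a functional. There is none for the positive cones of $\ell^\infty/c_0$ and of $\ell^\infty(\Gamma)$ with $\Gamma$ uncountable, although these cones have interior points. There is none for the positive cones of $\R^{\N}$ and $L^p[0,1]$, $0\le p<1$, either.

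We obtain strong solutions without any of these assumptions. Our main result, Theorem \ref{main}, treats \eqref{weak} and \eqref{strong} together and contains \cite[Theorem 3.7]{L}. For a compact $K$ and a closed $C$ it gives the following. Suppose that $F(x,y,x)$ is $C$-upper semicontinuous in $x$ and $C$-convex in $y$, and that $F(x,x,x)\in C$. Then \eqref{strong} is solvable in each of two cases:
\begin{itemize}
\item $K$ is finite dimensional, and $Z$ is arbitrary;
\item $K$ is arbitrary, $Z$ is normed or $\inte C\ne\emptyset$, and $F(x,y,x)$ is $C$-lower semicontinuous in $y$.
\end{itemize}
The first case rests on a covering argument from dimension theory, and the second on Baire category. Example \ref{cube} shows that the second statement fails if either of its extra assumptions is deleted. In particular, the hypotheses of \cite{L} alone do not give a strong solution.

Section 2 collects the tools. Section 3 contains the main theorem and the counterexamples. Section 4 deals with reflexive Banach spaces, where an interpolation between the primal and the dual problem removes the lower semicontinuity assumption for hemicontinuous variational inequalities. Section 5 concerns perturbed problems.

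\section{Preliminaries}

Throughout, $X$ and $Z$ are real Hausdorff topological vector spaces, $K\subseteq X$ is nonempty and convex, and $C\subseteq Z$ is a convex cone. All cones contain the origin.

A map $g$ from a topological space to $Z$ is \emph{$C$-upper semicontinuous} ($C$-usc) at $x$ if, for each neighborhood $V$ of $g(x)$, we have $g(x')\in V-C$ for all $x'$ near $x$. It is \emph{$C$-lower semicontinuous} ($C$-lsc) if $-g$ is $C$-usc. A map $g:K\To Z$ is \emph{$C$-convex} if $\sum t_ig(y_i)\in g(\sum t_iy_i)+C$ for all convex combinations of points of $K$.

\begin{definition}
A \emph{reference cone} is a closed, not necessarily convex, cone $A\subseteq Z$ with $A+C\subseteq A$.
\end{definition}

For a reference cone $A$ we have
\begin{equation}\label{down}
z\notin A,\ t>0,\ c\in C\quad\Longrightarrow\quad tz-c\notin A.
\end{equation}
We put $D=(-C)\setminus A$ and look for $x_0\in K$ such that
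\begin{equation}\label{P}
F(x_0,y,x_0)\notin D,\quad\forall y\in K.
\end{equation}
If $C\ne Z$, then $A=Z\setminus(-\inte C)$ is a reference cone, and \eqref{P} is \eqref{weak}. If $C$ is closed and pointed, then $A=C$ is a reference cone, and \eqref{P} is \eqref{strong}. From now on $A$ denotes a reference cone.

\begin{lemma}\label{open}
Let $g_1,\dots,g_n:K\To Z$ be $C$-usc at $x$, and let $t\in\R^n_+$ satisfy $\sum t_ig_i(x)\notin A$. Then $\sum t_i'g_i(x')\notin A$ for all $(x',t')$ near $(x,t)$ in $K\times\R^n_+$.
\end{lemma}

\begin{proof}
Since $A$ is closed, there are neighborhoods $V_i$ of $g_i(x)$ such that $\sum t_i'z_i\notin A$ for $z_i\in V_i$ and $t'$ near $t$. By \eqref{down} this remains true for $z_i\in V_i-C$. Finally, $g_i(x')\in V_i-C$ for $x'$ near $x$.
\end{proof}

Suppose, until the end of the next proof, that $Z$ is normed or $\inte C\ne\emptyset$. In the first case let $q$ be the norm. In the second, fix $e\in\inte C$ and let $q$ be the Minkowski functional of $(e-C)\cap(C-e)$. Thus $q$ is a continuous seminorm. Put
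$$\Phi(z)=\inf_{c\in C}q(z+c).$$
This functional is sublinear, vanishes on $-C$, and satisfies $0\le\Phi\le q$. Hence, as $x'\to x$, we have $\Phi(g(x')-g(x))\to0$ if $g$ is $C$-usc at $x$, and $\Phi(g(x)-g(x'))\to0$ if $g$ is $C$-lsc at $x$.

Let $\mathcal P$ be the set of sublinear functionals $p:Z\To\R$ such that $p\le\Phi$ on $Z$ and $p\ge0$ on $A$. It contains $\Phi$. Every $p\in\mathcal P$ satisfies
\begin{equation}\label{lip}
p(z)\le p(z')+\Phi(z-z'),\quad\forall z,z'\in Z,
\end{equation}
so $p\circ g$ is upper semicontinuous wherever $g$ is $C$-usc.

\begin{lemma}\label{sep}
Assume that $Z$ is normed or $\inte C\ne\emptyset$. For every $z\notin A$ there is $p\in\mathcal P$ with $p(z)<0$.
\end{lemma}

\begin{proof}
The number $d=\inf_{a\in A}q(a-z)$ is positive. This is clear in the normed case. In the other case take $\varepsilon>0$ with $z+\varepsilon e\notin A$. If $q(a-z)<\varepsilon$, then $a\in z+\varepsilon e-C$, so $a\notin A$.

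Define $p(u)=\inf_{s\ge0}\{\Phi(u-sz)-sd\}$. If $u\in A$, $c\in C$ and $s>0$, then $(u+c)/s\in A$, whence $q(u+c-sz)\ge sd$. Thus $p\ge0$ on $A$. In particular $\Phi(-sz)\ge sd$, which gives $p(u)\ge-\Phi(-u)>-\infty$ for all $u$. The expression in braces is sublinear in $(u,s)$, so $p$ is sublinear. The choices $s=0$ and $s=1$ give $p\le\Phi$ and $p(z)\le-d$.
\end{proof}

We also need some standard notions from general topology.

\begin{definition}[\cite{AG}]
A topological space is an \emph{Addis--Gresham space} if, for every sequence $(\mathcal U_k)$ of open covers, there are families $\mathcal O_k$ of pairwise disjoint open sets such that each member of $\mathcal O_k$ lies in a member of $\mathcal U_k$, and $\bigcup_k\mathcal O_k$ covers the space.
\end{definition}

The usual name is ``C-space'', which we avoid because $C$ is the cone. The property passes to closed subspaces. Every finite dimensional metrizable compact space has it \cite{AG}.

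\begin{definition}
A topological space $L$ is \emph{$\mathcal K$-analytic} if $L=\bigcup_{a\in\N^\N}R(a)$ for an upper semicontinuous map $R:\N^\N\rightrightarrows L$ with compact, possibly empty, values.
\end{definition}

Compact, $\sigma$-compact and Polish spaces are $\mathcal K$-analytic. We use only the following consequence: if $a_k\to a$ and $y_k\in R(a_k)$, then $(y_k)$ has a cluster point. Indeed, otherwise the compact set $R(a)$ would have a neighborhood containing $y_k$ for only finitely many $k$, contrary to upper semicontinuity.

Finally, let $I$ be a nonempty discrete space. Then $I^\N$ is completely metrizable. For finite sequences $s,s'$ in $I$, we write $s'\succeq s$ if $s'$ extends or equals $s$, and we let $[s]\subseteq I^\N$ be the set of sequences beginning with $s$. Call $\Lambda\subseteq I^\N$ \emph{thick at $s$} if $\Lambda\cap[s']$ is nonmeager for every $s'\succeq s$.

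\begin{lemma}\label{cat}
If $\Lambda\cap[s]$ is nonmeager, then $\Lambda$ is thick at some $s'\succeq s$.
\end{lemma}

\begin{proof}
Otherwise the union $W$ of the sets $[s']$, $s'\succeq s$, that meet $\Lambda$ in a meager set is open and dense in $[s]$. By the Banach category theorem \cite[Chapter 16]{Ox}, a locally meager set is meager. So $\Lambda\cap W$ is meager, and hence so is $\Lambda\cap[s]$.
\end{proof}

\section{Unstable improvements and solution existence}

In this section and the next we write $f(x,y)=F(x,y,x)$.

\begin{definition}
A point $y\in K$ \emph{improves} $x\in K$ if $f(x,y)\in D$. Let $O(y)$ be the interior, relative to $K$, of the set of points improved by $y$. The \emph{unstable set} $N$ consists of the points of $K$ that have an improvement but belong to no $O(y)$.
\end{definition}

The solutions of \eqref{P} are the points without improvement. Under the closedness assumptions of \cite{FH,L}, the set $N$ is empty. For the strong problem it can be nonempty in very simple cases. Take $K=[-1,1]$, $A=C=\R^2_+$ and
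\begin{equation}\label{simple}
f(x,y)=(x(y-x),\,y-x).
\end{equation}
Then $-1$ improves $0$, while no $x<0$ has an improvement. Thus $0\in N$.

We shall work under the following conditions.
\begin{itemize}
\item[(i)] For every $y\in K$, the map $x\mapsto F(x,y,x)$ from $K$ to $Z$ is $C$-usc at each point of $N$.
\item[(ii)] For every $x\in K$, the map $y\mapsto F(x,y,x)$ is $C$-convex.
\item[(iii)] For every $x\in K$, $F(x,x,x)\in A$.
\item[(iv)] There are a compact set $K_0\subseteq K$ and a nonempty compact convex set $B\subseteq K$ such that $K\setminus K_0\subseteq\bigcup_{v\in B}O(v)$.
\end{itemize}
Condition (iv) is a coercivity condition of the type used in \cite{Fan84}. It implies $N\subseteq K_0$. The next lemma, proved by the classical partition of unity argument, reduces the existence problem to a question about $N$.

\begin{lemma}\label{brouwer}
Assume that {\rm(i)--(iv)} hold and that \eqref{P} has no solution. Then $N$ is compact. Moreover, for all $y_1,\dots,y_n\in K$ and every continuous $w:N\To\R^n_+$, there is $x\in N$ with
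$$\sum_{i=1}^nw_i(x)f(x,y_i)\in A.$$
In particular, $N\ne\emptyset$.
\end{lemma}

\begin{proof}
Every point has an improvement, so $N=K\setminus\bigcup_{y\in K}O(y)$. This is a closed subset of $K_0$.

Suppose that the second assertion fails. Since $N$ is compact and $K$ is completely regular, $w$ extends to a continuous map $K\To\R^n_+$. Put $g(x)=\sum w_i(x)f(x,y_i)$. By (i) and Lemma \ref{open}, $g(x)\notin A$ for all $x$ in a relatively open set $U\supseteq N$; if $N$ is empty, take $U=\emptyset$. As $0\in A$, we have $\sum w_i>0$ on $U$.

Choose a finite set $Y\subseteq K$ with $K_0\setminus U\subseteq\bigcup_{v\in Y}O(v)$. The set $P'=\co(B\cup Y\cup\{y_1,\dots,y_n\})$ is compact. By (iv), it is therefore covered by $U,O(v_1),\dots,O(v_m)$ for some $v_1,\dots,v_m\in B\cup Y$. These sets also cover the polytope
$$P=\co\{y_1,\dots,y_n,v_1,\dots,v_m\}\subseteq P'.$$
Let $\beta_0,\beta_1,\dots,\beta_m$ be a subordinate partition of unity on $P$. The function $W=\beta_0\sum_iw_i+\sum_{j\ge1}\beta_j$ is positive on $P$. Brouwer's theorem gives $x\in P$ with
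$$x=\frac1{W(x)}\Big(\beta_0(x)\sum_{i=1}^nw_i(x)y_i+\sum_{j=1}^m\beta_j(x)v_j\Big).$$
By (ii) and (iii),
$$\beta_0(x)g(x)+\sum_{j=1}^m\beta_j(x)f(x,v_j)\in W(x)f(x,x)+C\subseteq A.$$
On the left, every term with a nonzero coefficient lies outside $A$, and all terms except possibly the first lie in $-C$. By \eqref{down} the sum lies outside $A$, a contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $X$ and $Z$ be Hausdorff topological vector spaces, $K\subseteq X$ a nonempty convex set, $C\subseteq Z$ a convex cone and $A$ a reference cone. Assume that $F:K\times K\times K\To Z$ satisfies {\rm(i)--(iv)} and one of the following conditions.
\begin{itemize}
\item[$(\alpha)$] $N$ lies in a compact Addis--Gresham subspace of $K$. This holds if $N$ is empty or if $K_0$ lies in a finite dimensional subspace of $X$.
\item[$(\beta)$] $Z$ is normed or $\inte C\ne\emptyset$. Further, there is a set $L\subseteq K$, equipped with some $\mathcal K$-analytic topology, that contains an improvement of every point of $N$, and $f(x,\cdot)$ is $C$-lsc on $L$ for every $x\in N$.
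\end{itemize}
Then there exists $x_0\in K$ such that $F(x_0,y,x_0)\notin(-C)\setminus A$ for all $y\in K$.

In $(\beta)$, lower semicontinuity may be replaced by the following weaker condition: on $N\times L$, the map $f$ is the pointwise limit of a sequence of maps $h_j:N\times L\To Z$ that are $C$-usc in the first variable and $C$-lsc in the second.
\end{theorem}

\begin{proof}
Suppose that there is no solution. By Lemma \ref{brouwer}, $N$ is nonempty and compact. Below, all topological notions for subsets of $N$ are relative to $N$.

\medskip
\noindent\textbf{Case $(\alpha)$.}
For $k=1,2,\dots$ we construct finitely many closed sets $V_{k,i}\subseteq N$, whose interiors cover $N$, and points $y_{k,i}\in K$. We require that, whenever $k_1<\dots<k_r$,
\begin{equation}\label{chain}
x\in\bigcap_{l=1}^rV_{k_l,i_l}\quad\Longrightarrow\quad
A\cap\co\{f(x,y_{k_l,i_l}):1\le l\le r\}=\emptyset.
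\end{equation}

Assume that this has been done at all levels below $k$. Fix $x\in N$ and an improvement $y_x$ of $x$. Consider a chain $(k_1,i_1),\dots,(k_r,i_r)$ with $k_1<\dots<k_r<k$, and put $V=\bigcap_lV_{k_l,i_l}$. The empty chain is allowed, with $V=N$. We claim that, for all $x'$ near $x$,
\begin{equation}\label{join}
x'\in V\quad\Longrightarrow\quad
A\cap\co\{f(x',y_{k_1,i_1}),\dots,f(x',y_{k_r,i_r}),f(x',y_x)\}=\emptyset.
\end{equation}
If $x\notin V$, this holds because $V$ is closed. If $x\in V$, it holds at $x'=x$ by \eqref{chain} and \eqref{down}, since $f(x,y_x)\in(-C)\setminus A$. It then holds near $x$ by Lemma \ref{open} and the compactness of the simplex of coefficients.

There are finitely many chains. Hence $x$ has a closed neighborhood $V_x$ on which \eqref{join} holds for all of them. Finitely many of the interiors of the sets $V_x$ cover $N$, and the corresponding pairs $(V_x,y_x)$ form level $k$.

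Since $N$ is an Addis--Gresham space, there are disjoint open families $\mathcal O_k$, refining $\{\inte V_{k,i}\}_i$, that together cover $N$. Select a finite subcover by distinct sets $U_1,\dots,U_n$, where $U_l\in\mathcal O_{k(l)}$ and $U_l\subseteq V_{k(l),i(l)}$. Let $w_1,\dots,w_n$ be a subordinate partition of unity. At each $x\in N$, the indices $l$ with $w_l(x)>0$ have distinct levels $k(l)$. So \eqref{chain} gives
$$\sum_{l=1}^nw_l(x)f(x,y_{k(l),i(l)})\notin A,\quad\forall x\in N.$$
This contradicts Lemma \ref{brouwer}.

\medskip
\noindent\textbf{Case $(\beta)$.}
We prove the version with the maps $h_j$. By (i), the other version is the case $h_j=f$. Let $q$, $\Phi$ and $\mathcal P$ be as in Section 2, and let $R$ be the map from the definition of $\mathcal K$-analyticity of $L$.

\emph{Step 1: a tree of nonempty compact sets.}
Put $I=\mathcal P\times\,]0,\infty[$, with the discrete topology. For $(p,\delta)\in I$ and $k\ge1$, let $G_k(p,\delta)$ be the set of $x\in N$ for which some $y\in K$ satisfies
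\begin{equation}\label{G}
p(f(x,y))<-\delta\quad\text{and}\quad\Phi(f(x,y))<2^{-k}\delta.
\end{equation}
This set is open by (i). For a finite sequence $s=((p_1,\delta_1),\dots,(p_n,\delta_n))$ in $I$, put
$$E(s)=N\setminus\bigcup_{k=1}^nG_k(p_k,\delta_k).$$
These sets are compact and decrease when $s$ is extended. We show that they are nonempty.

The functional $\pi=\sum_{k=1}^n2^{-k}p_k$ belongs to $\mathcal P$. If $x$ and $y$ satisfy \eqref{G} for $(p_k,\delta_k)$, then
$$\pi(f(x,y))\le2^{-k}p_k(f(x,y))+\Phi(f(x,y))<0.$$
So if $E(s)$ were empty, finitely many open sets $\{x\in N:\pi(f(x,y_i))<0\}$ would cover $N$. A subordinate partition of unity $(w_i)$ would give $\pi(\sum w_i(x)f(x,y_i))<0$ on $N$. Since $\pi\ge0$ on $A$, this contradicts Lemma \ref{brouwer}.

\emph{Step 2: a minimal family.}
Consider all families of nonempty compact sets $H(s)\subseteq E(s)$, indexed by the finite sequences in $I$, such that $H(s')\subseteq H(s)$ whenever $s'\succeq s$. Order them by inclusion at every index. By compactness, the intersection of a chain of such families is again such a family. Zorn's lemma gives a minimal one, which we fix. It has the following property:
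\begin{equation}\label{force}
U\text{ open},\ U\cap H(s)\ne\emptyset\quad\Longrightarrow\quad H(s')\subseteq U\text{ for some }s'\succeq s.
\end{equation}
Otherwise, replacing $H(s')$ by $H(s')\setminus U$ for all $s'\succeq s$ would give a strictly smaller family.

\emph{Step 3: the choice of a branch.}
For each $b\in I^\N$ choose $x_b\in\bigcap_nH(b|n)$, where $b|n$ is the initial segment of length $n$. Choose an improvement $y_b\in L$ of $x_b$ and put $z_b=f(x_b,y_b)$. Then $\Phi(z_b)=0$, and Lemma \ref{sep} gives $p_b\in\mathcal P$ with $p_b(z_b)<0$. Choose also $a_b\in\N^\N$ with $y_b\in R(a_b)$, and integers $j_b(i)\ge i$ with
\begin{equation}\label{approx}
q\big(h_{j_b(i)}(x_b,y_b)-z_b\big)<1/i,\quad i=1,2,\dots
\end{equation}
By Baire's theorem and Lemma \ref{cat}, there are $\delta>0$ and a finite sequence $s_0$ such that
$$\Lambda_0=\{b\in I^\N:p_b(z_b)<-2\delta\}$$
is thick at $s_0$.

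Suppose that $\Lambda_{k-1}$ is thick at $s_{k-1}$. Split $\Lambda_{k-1}$ into countably many pieces according to the value of $(a_b(k),j_b(k))$. One piece $\Lambda_k$, with value $(a(k),j(k))$ say, is nonmeager in $[s_{k-1}]$. It is therefore thick at some $s'\succeq s_{k-1}$. Pick $b_k\in\Lambda_k\cap[s']$, and write $x_k,y_k,z_k,p_k$ for the objects attached to $b_k$. The set
$$U_k=\big\{x\in N:\Phi\big(h_{j(i)}(x,y_k)-z_k\big)<1/i\text{ for }i=1,\dots,k\big\}$$
is open. Since $b_k\in\Lambda_i$ for all $i\le k$, it follows from \eqref{approx} that $x_k\in U_k\cap H(s')$. By \eqref{force} there is $s''\succeq s'$ with $H(s'')\subseteq U_k$. Let $s_k$ be $s''$ followed by the entry $(p_k,\delta)$, and let $n_k$ be its length. Then $\Lambda_k$ is thick at $s_k$, so the induction continues, and
\begin{equation}\label{branch}
H(s_k)\subseteq U_k\setminus G_{n_k}(p_k,\delta).
\end{equation}

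\emph{Step 4: passage to the limit.}
Take $x\in\bigcap_kH(s_k)$. By construction $a_{b_k}\to a$ in $\N^\N$, so $(y_k)$ has a cluster point $y\in L$. Put $z=f(x,y)$.

Fix $i$. Since $h_{j(i)}(x,\cdot)$ is $C$-lsc at $y$, there is $k\ge i$ with
$$\Phi\big(h_{j(i)}(x,y)-h_{j(i)}(x,y_k)\big)<1/i.$$
As $x\in U_k$, we obtain
$$\Phi(z-z_k)\le q\big(z-h_{j(i)}(x,y)\big)+2/i.$$
The right side tends to $0$ as $i\to\infty$, because $j(i)\ge i$. Thus $\inf_k\Phi(z-z_k)=0$. Since $\Phi(z_k)=0$ for all $k$, it follows that $\Phi(z)=0$.

Now choose $k$ with $\Phi(z-z_k)<\delta$. Since $b_k\in\Lambda_0$, inequality \eqref{lip} gives $p_k(z)<-\delta$. Hence $x\in G_{n_k}(p_k,\delta)$, contrary to \eqref{branch}.
\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 3.7]{L}. Take $A=Z\setminus(-\inte C)$. Each of the three continuity conditions (a), (b), (c) of that theorem makes the sets $\{x\in K:f(x,y)\in D\}$ relatively open \cite[Lemma 3.5]{L}. So $N=\emptyset$, and (i) and $(\alpha)$ hold trivially. Conditions (ii) and (iii) are those of \cite{L}. Condition (iv) holds with $B=\{y_0\}$, after intersecting the compact set of \cite{L} with $K$.
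\end{remark}

\begin{remark}
For $N=\emptyset$, the theorem is a form of the KKM principle with transfer closed values; see Tian \cite{Ti}. The new part is the case $N\ne\emptyset$. The construction in case $(\alpha)$ adapts the proof of Uspenskij's selection theorem \cite{Us}. Step 2 of case $(\beta)$ is a version of the standard argument for minimal upper semicontinuous compact valued maps; compare \cite{Ch}.
\end{remark}

For the strong problem the theorem reads as follows.

\begin{corollary}\label{cor}
Let $C$ be a closed convex pointed cone, and assume that
\begin{itemize}
\item[(1)] for every $y\in K$, the map $x\mapsto F(x,y,x)$ is $C$-usc on $K$;
\item[(2)] for every $x\in K$, the map $y\mapsto F(x,y,x)$ is $C$-convex;
\item[(3)] for every $x\in K$, $F(x,x,x)\in C$;
\item[(4)] there are a compact set $K_0\subseteq K$ and $y_0\in K$ with $F(x,y_0,x)\in-C\setminus\{0\}$ for all $x\in K\setminus K_0$.
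\end{itemize}
Then \eqref{strong} has a solution in each of the following cases.
\begin{itemize}
\item[$(\alpha')$] $K_0$ lies in a finite dimensional subspace of $X$.
\item[$(\beta')$] $Z$ is normed or $\inte C\ne\emptyset$, and all maps $y\mapsto F(x,y,x)$ are $C$-lsc for one $\mathcal K$-analytic topology on $K$. If $K$ is compact or $\sigma$-compact, this may be the topology of $X$.
\end{itemize}
\end{corollary}

\begin{proof}
The set $K\setminus K_0$ is open in $K$, so it lies in $O(y_0)$. Apply Theorem \ref{main} with $A=C$, $B=\{y_0\}$ and, in the second case, $L=K$.
\end{proof}

\begin{remark}
Take $Z=\R^\Gamma$ with the product topology and the coordinatewise order. Case $(\alpha')$ then applies to an arbitrary family $(\varphi_\gamma)_{\gamma\in\Gamma}$ of scalar bifunctions on a compact convex set $K\subseteq\R^d$, each upper semicontinuous in $x$, convex in $y$ and nonnegative on the diagonal. It gives $x_0\in K$ such that, for every $y\in K$,
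$$\varphi_\gamma(x_0,y)\le0\ \text{ for all }\gamma\quad\Longrightarrow\quad\varphi_\gamma(x_0,y)=0\ \text{ for all }\gamma.$$
No uniformity in $\gamma$ is needed. One may also take $Z=L^0[0,1]$, which has no nonzero continuous linear functional.

When $C$ does have a strictly positive continuous linear functional, conditions (1)--(4) alone suffice, by the known scalarization argument (cf.\ \cite{Go}). The corollary is new for the remaining cones.
\end{remark}

Compared with \cite[Theorem 3.7]{L}, the corollary needs additional assumptions to reach its stronger conclusion. The next two examples show why.

\begin{example}
Let $K=[-1,1]$ and $Z=\R^2$. In each case below $f$ is affine in $y$, and \eqref{strong} has no solution: every $x\ne0$ is improved by $0$, and $0$ is improved by $1$ or by $-1$.

(a) Let $C$ be the lexicographic cone and let $f$ be given by \eqref{simple}. Only the closedness of $C$ fails.

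(b) Let $C=\R^2_+$, $f(x,y)=x(y-x)(1,1)$ for $x\ne0$, and $f(0,y)=(0,y)$. The sets $\{x:f(x,y)\notin-\inte C\}$ are closed, so their closedness cannot replace (1).

(c) Let $C=\R^2_+$ and $f(x,y)=(xy,\,-y-x^2)$. Here $f(x,x)\notin-C\setminus\{0\}$ for all $x$, so this weaker diagonal condition cannot replace (3).
\end{example}

\begin{example}\label{cube}
We construct a metrizable compact convex set $K$ in a locally convex space, a set $\Gamma$, and a map $f:K\times K\To\ell^\infty(\Gamma)$ with the following properties, where $C$ is the positive cone:
\begin{itemize}
\item $f$ is $C$-usc in $x$ and $C$-convex in $y$, and $f(x,x)=0$;
\item every coordinate of $f$ is lower semicontinuous in $y$;
\item problem \eqref{strong} for $F(x,y,z)=f(x,y)$ has no solution.
\end{itemize}
Thus all hypotheses of \cite[Theorem 3.7]{L} hold, and the $C$-lower semicontinuity in $(\beta')$ cannot be omitted. Viewed as a map into $\R^\Gamma$ with the product topology, the same $f$ is $C$-usc in $x$ and $C$-lsc in $y$. Hence the assumption that $Z$ is normed or $\inte C\ne\emptyset$ cannot be omitted either.

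\emph{The set $K$.}
Let $J_k=\{1,\dots,8k\}$ and $\Omega=\prod_{k\ge1}J_k$. Let $Q$ be the set of sequences $u=(u_k)$, where $u_k$ is a probability vector on $J_k$, with the product topology. Let $M$ be the set of positive Borel measures $\mu$ on $\Omega$ of total mass $|\mu|\le1$, with the weak$^*$ topology. Put $K=Q\times M$, and write $x=(u,\mu)$, $y=(v,\nu)$.

\emph{Auxiliary functions.}
The function
$$\kappa(u,\tau)=\sup_{k\ge1}\ \frac2k\min\big\{1,(8k\,u_k(\tau_k)-1)^+\big\}$$
is continuous on $Q\times\Omega$, as a uniform limit of continuous functions. For each $u$ it vanishes at some $\tau$, since we may choose $\tau_k$ with $u_k(\tau_k)\le1/(8k)$ for every $k$.

For $\sigma\in\Sigma_n=J_1\times\dots\times J_n$, let $\Omega_\sigma$ be the clopen set of sequences beginning with $\sigma$. We call it a cell of level $n$. Let $m^n_1(\mu)\ge m^n_2(\mu)\ge\dots$ be the $\mu$-masses of these cells in decreasing order. There are more than $n$ of them, and they depend continuously on $\mu$. For $k\le n$, $\sigma\in\Sigma_n$ and $\tau\in\Omega$ put
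\begin{align*}
w_{k,\sigma}(\mu)&=\min\big\{|\mu|,\ n^2\big(\mu(\Omega_\sigma)-m^n_{k+1}(\mu)\big)^+\big\},\\
\psi_n(\mu,v)&=2\max_{k\le n,\ \sigma\in\Sigma_n}w_{k,\sigma}(\mu)\,\big(1-2k\,v_k(\sigma_k)\big)^+,\\
g_{n,\tau}(x,y)&=\int\kappa(u,\cdot)\,d\nu+\frac2n|\nu|+\psi_n(\mu,v)-\nu(\Omega_{\tau|n}).
\end{align*}
For given $n$, $k$ and $\mu$, at most $k$ of the numbers $w_{k,\sigma}(\mu)$ are nonzero. Also $0\le\psi_n\le2|\mu|$. The functions $g_{n,\tau}$ are continuous, uniformly bounded and convex in $y$. We claim that
\begin{equation}\label{diag}
g_{n,\tau}(x,x)\ge0.
\end{equation}

Write $m_i=m^n_i(\mu)$. It suffices to show that one of the first three terms of $g_{n,\tau}(x,x)$ is at least $m_1$. So assume $m_1>2|\mu|/n$. Let $l$ be the number of cells of level $n$ with mass greater than $m_1/2$. Then $1\le l\le n$ and $m_1-m_{l+1}\ge m_1/2>|\mu|/n$. Hence $m_k-m_{k+1}>|\mu|/n^2$ for some $k\le l$. Each of the $k$ heaviest cells $\Omega_\sigma$ therefore has $w_{k,\sigma}(\mu)=|\mu|$ and mass greater than $m_1/2$.

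If $u_k(\sigma_k)\le1/(4k)$ for one of these cells, then $\psi_n(\mu,u)\ge|\mu|\ge m_1$. Otherwise $\kappa(u,\cdot)\ge2/k$ on all $k$ of them, and
$$\int\kappa(u,\cdot)\,d\mu\ge k\cdot\frac2k\cdot\frac{m_1}2=m_1.$$
This proves \eqref{diag}.

\emph{The map $f$.}
The functions $\theta_n(t)=(1-|n-1/t|)^+$, $n\ge1$, form a locally finite partition of unity on $]0,1]$. At most two of them are nonzero at any $t$, and $\theta_n(t)>0$ implies $2/n<4t$. Let $\Gamma=\Omega\cup\{*\}$. Define $f_*(x,y)=|\mu|(|\nu|-|\mu|)$ and, for $\tau\in\Omega$,
$$f_\tau(x,y)=\begin{cases}
\displaystyle\sum_n\theta_n(|\mu|)\big(g_{n,\tau}(x,y)-g_{n,\tau}(x,x)\big),&\mu\ne0,\\[3mm]
\displaystyle\int\kappa(u,\cdot)\,d\nu-\nu(\{\tau\}),&\mu=0.
\end{cases}$$
The coordinates are uniformly bounded and vanish on the diagonal. They are convex and lower semicontinuous in $y$; for $\mu=0$, note that $\nu(\{\tau\})=\inf_n\nu(\Omega_{\tau|n})$.

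\emph{Upper semicontinuity.}
Fix $y$. Near a point with $\mu\ne0$, only finitely many $n$ occur. There the family $(f_\tau(\cdot,y))_\tau$ consists of finitely many continuous functions, so $f(\cdot,y)$ is norm continuous. Now let $x^0=(u^0,0)$. By \eqref{diag} and $\nu(\Omega_{\tau|n})\ge\nu(\{\tau\})$, we have, for all $x\in K$ and $\tau\in\Omega$,
$$f_\tau(x,y)\le f_\tau(x^0,y)+\|\kappa(u,\cdot)-\kappa(u^0,\cdot)\|_\infty+6|\mu|.$$
The last two terms do not depend on $\tau$ and tend to $0$ as $x\to x^0$. Since $f_*$ is continuous, $f(\cdot,y)$ is $C$-usc at $x^0$.

\emph{Every point has an improvement.}
If $\mu=0$, choose $\tau^0$ with $\kappa(u,\tau^0)=0$, and let $y=(u,\nu)$, where $\nu$ is the unit mass at $\tau^0$. Then $f_{\tau^0}(x,y)=-1$ and all other coordinates vanish.

Let $\mu\ne0$ and fix $k$. Consider the entries $\sigma_k$ of those $\sigma\in\Sigma_n$ for which $n\ge k$, $\theta_n(|\mu|)>0$ and $w_{k,\sigma}(\mu)>0$. There are at most $2k$ such entries. Let $v_k$ be uniform on a $2k$-element subset of $J_k$ that contains them. Then $\psi_n(\mu,v)=0$ whenever $\theta_n(|\mu|)>0$. For $y=(v,0)$ we get $g_{n,\tau}(x,y)=0$ for these $n$, so $f_\tau(x,y)\le0$ by \eqref{diag}. Finally, $f_*(x,y)=-|\mu|^2<0$.
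\end{example}

We turn to the second coercivity condition of \cite{L}, which has its origin in \cite{BO}. For a convex set $K_0\subseteq K$, let $\core_KK_0$ be the set of $u\in K_0$ such that, for each $y\in K$, we have $(1-t)u+ty\in K_0$ for some $t\in\,]0,1]$.

\begin{lemma}\label{local}
Let $K_0\subseteq K$ be convex, and let $x_0\in K_0$ have no improvement in $K_0$. If $f(x_0,\cdot)$ is $C$-convex on $K$ and $f(x_0,u)\in-C$ for some $u\in\core_KK_0$, then $x_0$ solves \eqref{P}.
\end{lemma}

\begin{proof}
Suppose that $y\in K$ improves $x_0$. Take $t\in\,]0,1]$ with $y'=(1-t)u+ty\in K_0$. Then $f(x_0,y')\in tf(x_0,y)-C\subseteq D$ by \eqref{down}, a contradiction.
\end{proof}

This gives the strong counterpart of \cite[Theorem 3.9]{L}.

\begin{theorem}\label{core}
Let $C$ be a closed convex pointed cone. Assume {\rm(1)} and {\rm(2)} of Corollary \ref{cor}, and let $F(x,x,x)=0$ for all $x\in K$. Let $K_0\subseteq K$ be a nonempty compact convex set such that each $x\in K_0\setminus\core_KK_0$ admits $u\in\core_KK_0$ with $F(x,u,x)\in-C$. If the restriction of $F$ to $K_0\times K_0\times K_0$ satisfies $(\alpha')$ or $(\beta')$, then \eqref{strong} has a solution.
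\end{theorem}

\begin{proof}
Corollary \ref{cor}, applied on $K_0$, gives $x_0\in K_0$ without improvement in $K_0$. Now use Lemma \ref{local}, with $u=x_0$ if $x_0\in\core_KK_0$.
\end{proof}

\begin{remark}
Each result of this section gives one for the dual problem when applied to the trifunction $(x,y,z)\mapsto F(x,y,y)$. Alternatively, if $F(x,y,x)\notin D$ always implies $F(x,y,y)\notin D$, then the solutions found above solve the dual problem too.
\end{remark}

\section{The case of reflexive Banach spaces}

In a reflexive Banach space, coercivity can be tested on a sphere. Moreover, Theorem \ref{main} allows us to use the weak topology for $x$ and another topology for $y$. We call $T:K\To L(X,Z)$ \emph{hemicontinuous} if, for all $x,y\in K$,
$$\langle T((1-t)x+ty),y-x\rangle\to\langle Tx,y-x\rangle\quad\text{as }t\downarrow0.$$

\begin{theorem}\label{refl}
Let $K$ be a nonempty closed convex subset of a reflexive Banach space $X$. Let $C\subseteq Z$ be a closed convex pointed cone, where $Z$ is normed or $\inte C\ne\emptyset$. Assume that
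\begin{itemize}
\item[(1)] for every $y\in K$, the map $x\mapsto F(x,y,x)$ is $C$-usc for the weak topology;
\item[(2)] for every $x\in K$, the map $y\mapsto F(x,y,x)$ is $C$-convex;
\item[(3)] for every $x\in K$, $F(x,x,x)=0$;
\item[(4)] there is $r>\inf_{x\in K}\|x\|$ such that each $x\in K$ with $\|x\|=r$ admits $u\in K$ with $\|u\|<r$ and $F(x,u,x)\in-C$.
\end{itemize}
Then \eqref{strong} has a solution in each of the following cases.
\begin{itemize}
\item[(a)] The maps $y\mapsto F(x,y,x)$ are $C$-lsc for the weak topology.
\item[(b)] $X$ is separable, and these maps are $C$-lsc for the norm topology.
\item[(c)] $F(x,y,z)=\langle Tz,y-x\rangle$, where $T:K\To L(X,Z)$ is hemicontinuous.
\end{itemize}
\end{theorem}

\begin{proof}
The set $K_0=\{x\in K:\|x\|\le r\}$ is nonempty, convex and weakly compact. Its points of norm less than $r$ lie in $\core_KK_0$. By (3), (4) and Lemma \ref{local}, it is enough to solve the problem on $K_0$. We apply case $(\beta)$ of Theorem \ref{main} to $K_0$ with its weak topology, taking $A=C$ and $L=K_0$.

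In case (a), give $L$ the weak topology, in which it is compact. In case (b), give it the norm topology, in which it is Polish.

In case (c) we use the weak topology and Minty's device. For $0<t<1$ put $x_t=(1-t)x+ty$. Since $y-x_t=(1-t)(y-x)$ and $x-x_t=-t(y-x)$,
$$F(x,y,x_t)=\frac1{1-t}f(x_t,y)=-\frac1tf(x_t,x).$$
By (1), the middle expression is weakly $C$-usc in $x$ for fixed $y$, and the last one is weakly $C$-lsc in $y$ for fixed $x$. Thus the maps $h_j(x,y)=F(x,y,x_{1/(j+1)})$ have the required semicontinuity. They converge pointwise to $f$ by hemicontinuity.
\end{proof}

Case (c) is an answer to the problem of Chen and Hou that needs no monotonicity, no separability and no strictly positive functional. With such a functional $\lambda$, it would be enough in (1) to assume that $\lambda\circ f(\cdot,y)$ is weakly upper semicontinuous. For general cones, this is not enough even when it holds for every positive $\lambda$ and $T$ is strongly monotone.

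\begin{example}
Let $\Gamma$ be uncountable, let $K=X=\ell^2(\Gamma)$, with inner product $(\cdot\,|\,\cdot)$ and unit vectors $e_\gamma$, and let $C$ be the positive cone of $Z=\ell^\infty(\Gamma)$. Define
$$\langle Tx,v\rangle=\big((x-e_\gamma\,|\,v)\big)_{\gamma\in\Gamma}.$$
The operator $T$ is affine and continuous, and $\langle Tx-Ty,x-y\rangle=\|x-y\|^2\mathbf 1$. Conditions (2)--(4) of Theorem \ref{refl} hold, with $r=2$ and $u=0$. For every positive $\lambda\in Z^*$, the function $x\mapsto\lambda(\langle Tx,y-x\rangle)$ is concave and continuous, hence weakly upper semicontinuous.

However, every $x\in X$ has a zero coordinate $x_\gamma$. For $y=x+e_\gamma$, the vector $\langle Tx,y-x\rangle$ equals $-1$ at $\gamma$ and $0$ elsewhere. So \eqref{strong} has no solution.
\end{example}

\section{On the perturbed strong vector equilibrium problems}

Let $g_1:K\times K\To Z$ be a bifunction, and let $g_2:K\times K\To Z$ be a perturbation. The strong form of the perturbed problem of \cite[Section 5]{L} asks for $x_0\in K$ with
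\begin{equation}\label{per}
g_1(x_0,y)+g_2(x_0,y)\notin-C\setminus\{0\},\quad\forall y\in K.
\end{equation}
Our semicontinuity and convexity assumptions are preserved under addition, so they can be checked on each term separately.

\begin{theorem}
Let $C$ be a closed convex pointed cone, and assume that
\begin{itemize}
\item[(1)] $g_1$ and $g_2$ are $C$-usc in the first variable;
\item[(2)] $g_1$ and $g_2$ are $C$-convex in the second variable;
\item[(3)] $g_1(x,x)+g_2(x,x)\in C$ for all $x\in K$;
\item[(4)] there are a compact set $K_0\subseteq K$ and $y_0\in K$ with $g_1(x,y_0)+g_2(x,y_0)\in-C\setminus\{0\}$ for all $x\in K\setminus K_0$.
\end{itemize}
Then \eqref{per} has a solution if $K_0$ lies in a finite dimensional subspace. It also has a solution if $Z$ is normed or $\inte C\ne\emptyset$, and both bifunctions are $C$-lsc in the second variable for one $\mathcal K$-analytic topology on $K$.
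\end{theorem}

\begin{proof}
Apply Corollary \ref{cor} to $F(x,y,z)=g_1(z,y)+g_2(x,y)$.
\end{proof}

\begin{remark}
An admissible perturbation is $g_2(x,y)=\phi(y)-\phi(x)$, where $\phi:K\To Z$ is $C$-convex and $C$-lsc. This covers mixed vector variational inequalities.

The perturbations $\varepsilon\|x-y\|e$ on a normed space, which motivate \cite{L}, can all be treated at once. Since $C$ is pointed, a strong solution $x_0$ for $g_1$ satisfies
$$g_1(x_0,y)+\varepsilon\|x_0-y\|e\notin-C$$
for all $y\in K\setminus\{x_0\}$, all $\varepsilon>0$ and all $e\in C\setminus\{0\}$. For a weak solution this is guaranteed only when $e\in\inte C$.
\end{remark}

\end{document}
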